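# Trust Without Authentication: Sharp Long-Run Error Laws for Personalized Reputation Under a Fake Majority

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once fake identities outnumber real buyers, no single published score can be trusted. This paper asks how accurately a reputation system can still inform its fair buyers by giving each identity a personalized estimate. We study $n$ identities that each rate once per period. A known number $h$ of them are fair and make independent normal errors of variance $\sigma^2$. Quality may change freely between periods, and the other $k=n-h$ identities see both the quality and the current fair ratings.

We find the minimax long-run mean squared error of the average fair buyer, as $h\to\infty$, in two regimes. For $h\le k=o(h^2)$ it is asymptotic to $(\sigma^2/h)(1+\sqrt{k/h})^2$. For $n=\lceil h^\gamma\rceil$ with $\gamma\ge2$ it tends to $\sigma^2(1-1/\lfloor\gamma\rfloor)$. The damage thus rises in discrete steps, and no polynomial number of fake identities makes other buyers' ratings worthless. Both limits are approached by online collaborative filters that run in polynomial time; in the second regime the degree depends on $\gamma$ and on the accuracy sought.

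## INTRODUCTION

Reputation systems let buyers pool their experience, but the pool is open to anyone who can register a name (Friedman & Resnick, 2001; Douceur, 2002). Dellarocas (2004) showed that this is especially dangerous when quality varies over time, because estimates must then rest on a few recent ratings. His median and frequency filters protect an authenticated community against an unfair minority. He left open how to protect a community in which one attacker can own most of the identities.

Later work offers three kinds of answer.

- Robust mean estimation handles an unfair *minority*, both online (Kane, Diakonikolas, Xiao, & Liu, 2023) and close to the breakdown point (Chen, Sridharan, & Steurer, 2024; Peng & Neykov, 2026).
- Influence limits and collaborative online learning tolerate an unfair majority (Resnick & Sami, 2007; Christiano, 2016). They guarantee good predictions of a buyer's *own feedback*. This does not yield good estimates of quality if attackers can see that feedback and copy it.
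- List-decodable estimation tolerates such attackers and returns a list of candidates from a complete data set (Charikar, Steinhardt, & Valiant, 2017; Cherapanamjeri, Mohanty, & Yau, 2020). In our setting its spectral guarantees correspond to a squared error of order $\sigma^2n/h^2$, up to unspecified constants. For $n\ge h^2$ this is no better than a buyer's own rating.

The objective of this paper is to determine what a fake majority can actually achieve. We give attacks that no mechanism can resist and mechanisms that match them. To our knowledge, the sharp constant below $h^2$ identities and the staircase above $h^2$ are both new. The paper first describes the attacks, then the mechanisms, and closes with implications for marketplace design.

## UNFAIR RATINGS IN NON-AUTHENTICATED COMMUNITIES

A seller has quality $\mu(t)$ in periods $t=1,\dots,T$. For convenience $T$ is a perfect square. Each of $n$ identities submits one rating $R_i(t)$ per period; an account that floods the system with several ratings counts as several identities. An unknown set $H$ of $h$ identities is fair:

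$$R_i(t)=\mu(t)+e_i(t),\qquad i\in H.$$

The remaining $k=n-h\ge1$ identities belong to an attacker, who chooses their ratings after seeing $\mu(t)$ and the fair ratings of period $t$.

The system knows $n$, $h$, $T$ and the noise level $\sigma$. At the end of each period it gives every identity an estimate $\hat R_i(t)$. Its error is

$$\mathrm{MSE}=\frac1{hT}\sum_{t=1}^T\sum_{i\in H}\mathbb E\big(\hat R_i(t)-\mu(t)\big)^2 .$$

We use two models of fair ratings.

- *Bounded model.* Ratings and qualities lie in a known interval of length $\Delta$. Given the past and $\mu(t)$, the second-moment matrix of $(e_i(t))_{i\in H}$ is at most $\sigma^2I$ in the semidefinite order. Independent unbiased errors of variance at most $\sigma^2$ qualify.
- *Normal model.* The errors of each period are independent $N(0,\sigma^2)$ variables, independent of the past and of $\mu(t)$. Quality satisfies $\mathbb E\mu(t)^4\le M$ and is otherwise arbitrary.

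**Definition:** The *long-run minimax error* in the normal model is

$$V(h,n)=\sup_M\ \limsup_{T\to\infty}\ \inf_{\text{mechanisms}}\ \sup_{H,\ \text{qualities},\ \text{attacks}}\ \mathrm{MSE}/\sigma^2 .$$

A buyer who uses only her own rating has normalized error $1$. Averaging over $H$, if $H$ were known, would give $1/h$. A common score cannot keep the error bounded independently of $M$ when $k\ge h$, since the attacker can imitate a second fair community that observes a very different quality.

### Effects When There Are Fewer Than $h^2$ Fake Identities

Imitating a separate community does little harm to personalized estimates, because each community can be served by its own average. A stronger attack builds many overlapping groups. Each group looks exactly like a fair community, and each real buyer belongs to several of them.

**Proposition 1:** If $h\to\infty$ and $h\le k=o(h^2)$, then

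$$V(h,n)\ \ge\ (1-o(1))\,\frac{(1+\sqrt{k/h})^2}{h}.$$

**Proof:** See Appendix.

### Effects When Fake Identities Are More Plentiful

Suppose quality is drawn from $N(0,\sigma^2)$. For every pair of fair buyers $i,j$, the attacker creates an identity that reports $e_i+e_j$. The system now sees all pairwise sums of the $h+1$ exchangeable numbers $\mu,e_1,\dots,e_h$. Even if it recovers these numbers, it cannot tell which of the two summands in a buyer's rating is the quality. This idea extends to longer sums.

**Proposition 2:** For every integer $r\ge2$, if $n\ge\binom{h+r-1}{r}$, then $V(h,n)\ge1-1/r$.

**Proof:** See Appendix.

Both attacks work for every $T$, even against a system that sees all periods before answering.

## MECHANISMS FOR IMMUNIZING PERSONALIZED ESTIMATES AGAINST A FAKE MAJORITY

Both mechanisms below are collaborative filters of the form

$$\hat R_i(t)=\sum_jW_{ij}R_j(t),$$

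where $W$ is nonnegative and its rows sum to one. Time is divided into $N=\sqrt T$ blocks of $B=\sqrt T$ periods, and $W$ is fixed before each block starts. We write $X$ for the $n\times B$ matrix of a block's ratings and $X_i$ for its $i$th row. Running times treat numerical linear algebra and convex optimization as exact.

### Reducing the Effect of Fake Identities Using Spectral Filtering

#### Description of Spectral Filtering

Put $\kappa=k/h$ and $c=1+1/\sqrt\kappa$. Let $\mathcal K$ be the convex set of positive semidefinite $n\times n$ matrices $K$ satisfying

$$K_{ij}\ge0,\qquad \operatorname{tr}K=1,\qquad (K\mathbf 1)_i\ge hK_{ii}.$$

It contains $K_H=\mathbf 1_H\mathbf 1_H^\top/h$ for every possible fair set. Write $L(K)=\operatorname{diag}(K\mathbf 1)-K$. Start from any $K\in\mathcal K$.

**Step 1:** During a block, use $W_{ij}=K_{ij}/(K\mathbf 1)_i$. An identity whose row of $K$ is zero receives its own rating.

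**Step 2:** After the block, let $v$ be a top unit eigenvector of $X^\top L(K)X$. Holding $W$ and $v$ fixed, define two linear functions of $K'$:

$$\ell(K')=\operatorname{tr}\big[(WX)^\top L(K')\,WX\big]+c\operatorname{tr}\big[(X-WX)^\top K'(X-WX)\big],$$

$$g(K')=\ell(K')-c\kappa\,v^\top X^\top L(K')Xv.$$

Update $K$ by one step of online gradient ascent on $g$, projected onto $\mathcal K$ (Zinkevich, 2003).

The update shifts attention to groups that were served badly even though their ratings look fair. Assigning an estimate to each data point goes back to Charikar et al. (2017), and reconstructing points as averages of other points to Steinhardt, Charikar, and Valiant (2018). The set $\mathcal K$ resembles the clustering relaxation of Peng and Wei (2007).

#### Analysis of Spectral Filtering

**Proposition 3:** In the bounded model, for all $h,k\ge1$, spectral filtering runs in polynomial time and guarantees

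$$\mathrm{MSE}\ \le\ \frac{(1+\sqrt{k/h})^2}{h}\Big(\sigma^2+5n^2\Delta^2T^{-1/4}\Big).$$

**Proof:** See Appendix.

### Using Anchor Filtering When Fake Identities Are More Plentiful

#### Description of Anchor Filtering

The parameters are a tolerance $\theta\in(0,1)$, an integer $J$ and a penalty $C\ge1$. In the computations below, divide $X$ by $\sqrt{(1+\theta)\sigma^2B}$.

An *anchor* $\alpha$ is a $J$-tuple of identities, and $Y_\alpha$ is the mean of their rows of $X$. The mechanism keeps a distribution $P$ on pairs $(\alpha,i)$, initially uniform.

**Step 1:** During a block, give identity $i$ the mean current rating of an anchor, averaged over $P(\alpha\mid i)$. In normalized units, its vector of estimates for the block is $m_i=\mathbb E_P[Y_\alpha\mid i]$.

**Step 2:** After the block, put $d=X_i-Y_\alpha$ and $M_\alpha=\mathbb E_P[dd^\top\mid\alpha]$. Let $\Pi_\alpha$ project onto the eigenvectors of $M_\alpha$ with eigenvalues above $1/h$. Give the pair $(\alpha,i)$ the score

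$$|m_i-Y_\alpha|^2-C\Big[(|d|^2-1)_++d^\top\Pi_\alpha d-\frac{\operatorname{tr}\Pi_\alpha}{h}\Big]. \tag{1}$$

Update $P$ by exponential weights on these scores (Freund & Schapire, 1997).

#### Analysis of Anchor Filtering

The analysis rests on a counting argument. A random walk through groups that look fair picks one of about $h$ fresh directions at each step. With $o(h^{r+1})$ identities, no identity's ratings can retain a trace of more than $r$ of these choices.

**Proposition 4:** Fix an integer $r\ge2$ and $\varepsilon>0$. There are constants $\eta,\theta,J,C,C'>0$, depending only on $r$ and $\varepsilon$, with the following property. In the bounded model with $n\le\eta h^{r+1}$, anchor filtering runs in time polynomial in $n^J$ and $T$ and guarantees

$$\mathrm{MSE}\ \le\ \Big(1-\frac1r+\varepsilon\Big)\sigma^2+C'h\Delta^2T^{-1/4}.$$

**Proof:** See Appendix.

Both guarantees hold for every fair set at once, so several taste clusters with different values of $\mu(t)$ can coexist. Averaging over subsets of size $h$ extends them to larger fair sets. A lower bound on the number of fair buyers therefore suffices.

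### The Price of Fake Identities

The four propositions combine into our main result, summarized in Figure 1.

**Theorem:** In the normal model, let $h\to\infty$.

(a) If $h\le k=o(h^2)$, then $V(h,n)=(1+o(1))\,(1+\sqrt{k/h})^2/h$.

(b) If $r\ge2$ is a fixed integer and $\binom{h+r-1}{r}\le n=o(h^{r+1})$, then $V(h,n)\to1-1/r$.

In particular, $V(h,\lceil h^\gamma\rceil)\to1-1/\lfloor\gamma\rfloor$ for every real $\gamma>1$.

**Proof:** See Appendix.

*Figure 1. Long-Run Minimax Error for Large $h$*

| Number of identities $n$ | Error of the average fair buyer |
|---|---|
| $2h$ (50% fake) | $4\sigma^2/h$ |
| $5h$ (80% fake) | $9\sigma^2/h$ |
| $10h$ (90% fake) | $16\sigma^2/h$ |
| $h\ll n\ll h^2$ | $\sigma^2n/h^2$ |
| $h^2\le n\ll h^3$ | $\sigma^2/2$ |
| $h^3\le n\ll h^4$ | $2\sigma^2/3$ |

### Issues in Communities Where Ratings Can Be Sealed

The attacks rely on knowledge of the current fair ratings. Suppose instead that each fair error is unbiased and independent of all other ratings of its period, given the past and the quality. A standard argument, in the spirit of Resnick and Sami (2007), then applies.

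Let buyer $i$ use online regression to predict her rating by a weighted average of the other ratings. Her expected squared prediction error equals her squared estimation error plus $\mathbb Ee_i(t)^2$. Vanishing regret against the mean of the other fair buyers therefore gives long-run error at most $\sigma^2/(h-1)$, whatever $n$ is.

## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

Personalized reputation can survive an overwhelming fake majority, at a cost given by the Theorem. Within our model, the results suggest three guidelines.

- Communities that cannot authenticate buyers should personalize their estimates. The long-run error then vanishes in large communities as long as fake identities are much fewer than the *square* of the number of fair buyers.
- Weak barriers to registration are valuable. They need not keep attackers in the minority; keeping them well below $h^2$ is enough.
- Ratings should stay sealed until their period closes. This defense can fail if a colluding seller can infer the ratings from the service it delivered.

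Several questions remain open. We have not determined the exact constant for $k<h$, or the shape of the transitions where $n$ is of order $h^r$ but below $\binom{h+r-1}{r}$. Our horizons are polynomial but long, and the exponent $J$ makes anchor filtering a proof of possibility rather than a practical design. The guarantees concern the average fair buyer, not each individual, and assume that fair buyers rate in every period.

## APPENDIX

We use three published facts.

- **Gradient ascent** (Zinkevich, 2003). Over $N$ rounds, on a convex set of diameter at most $2$, with linear gains whose gradients have norm at most $G$, a tuned constant step size gives regret at most $2G\sqrt N$.
- **Exponential weights** (Freund & Schapire, 1997). With $A$ alternatives and scores in $[-G,G]$, a tuned learning rate gives regret $O(G\sqrt{N\log A})$.
- **Kneser spectrum** (Lovász, 1979). For $s\ge2r$, the disjointness matrix of the $r$-subsets of an $s$-set has eigenvalues $(-1)^j\binom{s-r-j}{r-j}$ for $0\le j\le r$. The index $j=0$ corresponds to the constant vector.

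### A Lemma on Indistinguishable Scenarios

**Lemma 1:** Let $x_1,\dots,x_{n'}$ be Euclidean vectors, with $n'\le n$. Consider finitely many scenarios $a$, each consisting of a set $H_a$ of $h'\ge h$ indices and a vector $\mu_a$. Suppose that in each scenario the vectors $x_i-\mu_a$, $i\in H_a$, are orthonormal and orthogonal to $\mu_a$. Draw $a$ uniformly, and then $i$ uniformly from $H_a$. Then

$$V(h,n)\ \ge\ \mathbb E\,\big|\mu_a-\mathbb E[\mu_a\mid i]\big|^2 .$$

**Proof:** Draw $a$, and let $H$ be a random $h$-subset of $H_a$. Let $\xi_t$ be independent standard normal vectors, and set

$$\mu(t)=\sigma\langle\mu_a,\xi_t\rangle,\qquad R_j(t)=\sigma\langle x_j,\xi_t\rangle .$$

Unused identities report zero.

By the orthogonality assumptions, the quality and the fair ratings follow the normal model. The attacker can produce the remaining ratings by sampling $\xi_t$ from its conditional law given $\mu(t)$ and the fair ratings.

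The ratings are functions of $(\xi_t)$ alone. For $i$ uniform in $H$, the pair $(a,i)$ has the stated law and is independent of $(\xi_t)$. So even an estimator that knows every $\xi_t$ can do no better for identity $i$ than $\sigma\langle\mathbb E[\mu_a\mid i],\xi_t\rangle$. The mean squared error of this estimate is $\sigma^2$ times the stated bound. QED

### Proof of Proposition 1

**Step 1: From simplices to scenarios.** Suppose we have vectors $z_i$ and sets $H_a$ of size $h'$ with three properties:

- Any two vectors indexed by the same $H_a$ are at distance $\sqrt2$.
- The centroid $u_a$ of these vectors is orthogonal to $z_i-u_a$ for all $i\in H_a$.
- $|u_a|=\rho>0$ for every $a$.

Take a new orthogonal unit vector $f_0$ and put $x_i=\tau f_0+z_i$. The centroid of group $a$ becomes $c_a=\tau f_0+u_a$. In the plane spanned by $f_0$ and $u_a$, draw the circle of radius $1/\sqrt{h'}$ around $c_a$. For large $\tau$, two tangents from the origin touch this circle. Let $\mu_a$ be the point of contact with the larger component along $u_a$. Then

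$$|c_a-\mu_a|^2=1/h',\qquad \langle c_a-\mu_a,\mu_a\rangle=0 .$$

The vectors $x_i-c_a$, $i\in H_a$, are orthogonal to this plane and have inner products $\delta_{ij}-1/h'$. Hence the hypotheses of Lemma 1 hold.

Moreover $\mu_a=y_0f_0+yu_a$, where $y_0$ and $y$ do not depend on $a$. As $\tau\to\infty$ the tangent becomes parallel to $f_0$, so $y\to1+1/(\rho\sqrt{h'})$. Therefore

$$V(h,n)\ \ge\ \Big(1+\frac1{\rho\sqrt{h'}}\Big)^2\ \mathbb E\,\big|u_a-\mathbb E[u_a\mid i]\big|^2. \tag{2}$$

**Step 2: Overlapping simplices.** Fix integers $r\ge2$, $s\ge2r$ and $b\ge1$. Create $b$ identities for each $r$-subset of $\{1,\dots,s\}$. For each symbol $a$, let $H_a$ consist of the identities whose subset contains $a$. Thus

$$h'=b\binom{s-1}{r-1},\qquad n'=h's/r .$$

Let $D_{ij}=1$ if the subsets of $i$ and $j$ are disjoint, and $D_{ij}=0$ otherwise. By the Kneser spectrum, the largest eigenvalue of $D$ on $\mathbf 1^\perp$ is $\lambda_*=b\binom{s-r-2}{r-2}$. Let $\Pi$ project onto $\mathbf 1^\perp$. Then $\Pi(I-D/\lambda_*)\Pi$ is positive semidefinite. Take vectors $z_i$ with this Gram matrix. They sum to zero and satisfy $|z_i-z_j|^2=2+2D_{ij}/\lambda_*$ for $i\ne j$, which equals $2$ within each $H_a$.

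Put $w_a=\mathbf 1_{H_a}/h'-\mathbf 1/n'$, so that $u_a=\sum_iw_{a,i}z_i$. The matrix $D$ has constant row sums, and

$$D\mathbf 1_{H_a}=b\binom{s-r-1}{r-1}(\mathbf 1-\mathbf 1_{H_a}).$$

So $w_a$ is an eigenvector of the Gram matrix, with eigenvalue $1+\frac{s-r-1}{r-1}=\frac{s-2}{r-1}$. It follows that $\langle u_a,z_i\rangle$ is constant on $H_a$, and that

$$\rho^2=\frac{s-2}{r-1}\cdot\frac{1-r/s}{h'} .$$

The vectors $u_a$ sum to zero, so by symmetry their pairwise inner products are negative. Given $i$, the symbol $a$ is uniform over $r$ values, so $|\mathbb E[u_a\mid i]|^2\le\rho^2/r$. Whenever $h'\ge h$ and $n'\le n$, inequality (2) gives

$$V(h,n)\ \ge\ \frac{1-1/r}{h'}\left(1+\sqrt{\frac{(s-2)(1-r/s)}{r-1}}\right)^2. \tag{3}$$

**Step 3: Choice of parameters.** By passing to subsequences, we may assume that $q=n/h$ tends to a limit $q_0\in[2,\infty]$. When using (3), take the least $b$ with $h'\ge h$.

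*Case $2<q_0<\infty$.* Fix $r$ and put $s=\lceil rq_0\rceil-1\ge2r$. Then $h'=h+O(1)$ and $s/r<q_0$, so $n'\le n$ for large $h$. Letting $h\to\infty$ and then $r\to\infty$ in (3) gives $\liminf hV\ge(1+\sqrt{q_0-1})^2$.

*Case $q_0=\infty$.* Put $r=2$, $\beta=2q/h=o(1)$ and $s=\lfloor2q(1-\beta)\rfloor$. Then $h'\le h+s\le h(1+\beta)$, so $n'\le n$. The right side of (3) is asymptotic to $q/h$, and so is the claimed bound.

*Case $q_0=2$.* Use the $2h\le n$ vectors $\pm f_1,\dots,\pm f_h$, with the $f_j$ orthonormal. A scenario selects one sign for each $j$. The properties in Step 1 hold with $h'=h$ and $\rho^2=1/h$. Knowing $i$ reveals only one sign, so (2) gives $V\ge4(1-1/h)/h$. QED

### Proof of Proposition 2

Take orthonormal vectors $f_1,\dots,f_{h+r-1}$. The identities are the $r$-subsets $A$ of the indices, with $x_A=\sum_{j\in A}f_j$. The scenarios are the $(r-1)$-subsets $a$, with

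$$H_a=\{A:A\supset a\},\qquad \mu_a=\sum_{j\in a}f_j .$$

Then $|H_a|=h$, and the hypotheses of Lemma 1 hold. Given $A$, we have $\mu_a=x_A-f_j$ with $j$ uniform in $A$. This vector has total variance $1-1/r$. QED

### Fair Errors Within a Block

Let $E$ be the $h\times B$ matrix of fair errors in a block and $\|E\|$ its operator norm. Define

$$\zeta=\text{the average over blocks of }\ \mathbb E\Big(\frac{\|E\|^2}{\sigma^2B}-1\Big)_+ .$$

In the bounded model, $EE^\top$ is the sum of the conditional second-moment matrices, which is at most $\sigma^2BI$, and a martingale. Each entry of the martingale has second moment at most $B\Delta^4$. Its expected Frobenius norm is therefore at most $h\Delta^2\sqrt B$, and

$$\sigma^2\zeta\le h\Delta^2T^{-1/4}. \tag{4}$$

The next two proofs use only the range of the ratings and the value of $\zeta$.

### Proof of Proposition 3

**Step 1: In every block, the current matrix satisfies $g(K)\le0$.** Discard the zero rows of $K$, which contribute nothing to $g(K)$. Put

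$$D=\operatorname{diag}(K\mathbf 1),\qquad A=D^{-1/2}KD^{-1/2},\qquad U=D^{1/2}X .$$

The matrix $A$ is positive semidefinite and similar to the stochastic matrix $W$. Its eigenvalues $\lambda_j$ therefore lie in $[0,1]$, and at least one equals $1$. Also $\operatorname{tr}A=\sum_iK_{ii}/(K\mathbf 1)_i\le n/h$. Hence

$$\sum_{\lambda_j<1}\lambda_j\le\kappa .$$

Let $\phi_j$ be orthonormal eigenvectors of $A$, and put $\Lambda=\|X^\top L(K)X\|$. Since $X^\top L(K)X=U^\top(I-A)U$, we have $(1-\lambda_j)|U^\top\phi_j|^2\le\Lambda$ for every $j$. Using $D^{1/2}WX=AU$ and $c\ge1$,

$$\ell(K)=\sum_j\big[\lambda_j^2(1-\lambda_j)+c\lambda_j(1-\lambda_j)^2\big]\,|U^\top\phi_j|^2\ \le\ c\Lambda\sum_{\lambda_j<1}\lambda_j\ \le\ c\kappa\Lambda .$$

By the choice of $v$, this says $g(K)\le0$.

**Step 2: The error on $H$ is controlled by $g(K_H)$.** Let $m_i$ be the rows of $WX$, and let $\mu$ be the block's vector of qualities. Let $\bar m$ and $\bar X$ denote means over $H$. The matrix $L(K_H)$ is the centering projection on $H$, so

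$$\ell(K_H)=\sum_{i\in H}|m_i-\bar m|^2+ch|\bar m-\bar X|^2,\qquad v^\top X^\top L(K_H)Xv\le\|E\|^2 .$$

We also have $h|\bar X-\mu|^2\le\|E\|^2$. Apply $|x+y|^2\le c|x|^2+(1+\sqrt\kappa)|y|^2$ to $\bar m-\mu=(\bar m-\bar X)+(\bar X-\mu)$. This gives

$$\sum_{i\in H}|m_i-\mu|^2\ \le\ \ell(K_H)+(1+\sqrt\kappa)\|E\|^2\ \le\ g(K_H)+(1+\sqrt\kappa)^2\|E\|^2,$$

where the last step uses $c\kappa=\kappa+\sqrt\kappa$.

**Step 3: Regret.** For symmetric $K'$ we have $x^\top L(K')x=\frac12\sum_{i,j}K'_{ij}(x_i-x_j)^2$. So every coefficient of $g$ has magnitude at most $2c(1+\kappa)\Delta^2B$, and the gradient has Frobenius norm at most $n$ times that.

Every matrix in $\mathcal K$ has Frobenius norm at most $1$. By Step 1 and the gradient ascent bound,

$$\sum_{\text{blocks}}g(K_H)\le4nc(1+\kappa)\Delta^2B\sqrt N .$$

Now use $c\le n$ and $1+\kappa\le(1+\sqrt\kappa)^2$. Summing Step 2 over the blocks yields

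$$\mathrm{MSE}\le\frac{(1+\sqrt\kappa)^2}{h}\Big(\sigma^2(1+\zeta)+4n^2\Delta^2T^{-1/4}\Big). \tag{5}$$

The claim follows from (4). Each block requires one eigenvector computation and one projection onto $\mathcal K$, which is a semidefinite program. QED

### Proof of Proposition 4

Consider any vectors $X_1,\dots,X_n$, any finite family of vectors $Y_\alpha$, and any distribution $P$ on pairs $(\alpha,i)$. Define $d$, $M_\alpha$ and $m_i$ as in the mechanism, and put

$$\ell=\mathbb E|m_i-Y_\alpha|^2,\qquad \Phi(P)=\mathbb E(|d|^2-1)_++\mathbb E\operatorname{tr}(M_\alpha-I/h)_+ .$$

Here $\operatorname{tr}(\cdot)_+$ is the sum of the positive eigenvalues. For a random vector $F$, write $\|F\|_2=(\mathbb E|F|^2)^{1/2}$. Since $\mathbb E[d\mid i]=X_i-m_i$,

$$\ell=\|d\|_2^2-\big\|\mathbb E[d\mid i]\big\|_2^2\ \le\ 1+\Phi(P). \tag{6}$$

**Lemma 2:** Fix $r\ge2$. Along any sequence of such systems, in any dimensions, with $h\to\infty$, $n/h^{r+1}\to0$ and $\Phi(P)\to0$, we have $\limsup\ell\le1-1/r$.

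**Proof:**

*Step 1: Truncation.* Let $\Pi'_\alpha$ project onto the eigenvectors of $M_\alpha$ with eigenvalues at most $2/h$. Put $e=\Pi'_\alpha d/\max(1,|d|)$. Then

$$|e|\le1,\qquad \mathbb E[ee^\top\mid\alpha]\preceq 2I/h. \tag{7}$$

We have $|d-e|\le|(I-\Pi'_\alpha)d|+(|d|-1)_+$. An eigenvalue $\lambda>2/h$ satisfies $\lambda\le2(\lambda-1/h)$, so the first term has mean square at most $2\Phi(P)$. The second has mean square at most $\Phi(P)$. Hence $\|d-e\|_2\to0$.

By (7), $|\mathbb E[e\mid\alpha]|^2\le2/h$. Consequently

$$\|d\|_2\le1+o(1),\qquad \big\|\mathbb E[d\mid\alpha]\big\|_2\to0. \tag{8}$$

*Step 2: A walk retains at most $r$ of its steps.* Fix an integer $S$. Generate the stationary walk

$$i_0,\ \alpha_1,\ i_1,\ \dots,\ \alpha_S,\ i_S$$

by drawing alternately from $P(\alpha\mid i)$ and $P(i\mid\alpha)$. Its law is invariant under reversal. Put $d_s=X_{i_s}-Y_{\alpha_s}$ and $d'_s=X_{i_{s-1}}-Y_{\alpha_s}$, and let $e_s$ be the truncation of $d_s$.

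We claim that for every vector-valued function $F=F(i_0,i_S)$ with $\|F\|_2=O(1)$,

$$\mathbb E\sum_{s=1}^S\langle F,d_s\rangle\le\sqrt r\,\|F\|_2+o(1). \tag{9}$$

By Step 1, we may replace $d_s$ by $e_s$. Fix $\beta>0$ and $R>0$. Condition on $i_0$, and take any identity $j$ with $|F(i_0,j)|\le R$. Call step $s$ *visible to $j$* if $|\langle F(i_0,j),e_s\rangle|>\beta$.

Given the walk up to $\alpha_s$, this event has probability at most $2R^2/(h\beta^2)$, by (7) and Markov's inequality. Successive conditioning and a union bound show that some such $j$ has $r+1$ visible steps with probability at most

$$n\binom{S}{r+1}\Big(\frac{2R^2}{h\beta^2}\Big)^{r+1}=o(1).$$

Likewise, with probability $1-o(1)$, we have $|\langle e_s,e_{s'}\rangle|\le\beta$ for all $s<s'$.

Suppose neither exceptional event occurs and $|F|\le R$. Then at most $r$ steps are visible to $j=i_S$. Their vectors $e_s$ have a sum of norm at most $\sqrt{r+r^2\beta}$, so

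$$\sum_s\langle F,e_s\rangle\le\sqrt{r+r^2\beta}\,|F|+S\beta .$$

In all cases the sum is at most $S|F|$. The exceptional events therefore contribute $o(1)$ to its expectation, by Cauchy-Schwarz. The event $|F|>R$ contributes at most $S\|F\|_2^2/R$. Since $\beta$ may be taken arbitrarily small and $R$ arbitrarily large, (9) follows.

*Step 3: Two applications of (9).* Let

$$Z=X_{i_S}-X_{i_0}=\sum_s(d_s-d'_s),\qquad \bar Z=\mathbb E[Z\mid i_S].$$

Both have bounded second moments by (8).

Reversal changes the sign of $Z$ and exchanges $\sum_sd_s$ with $\sum_sd'_s$. So $\mathbb E\sum_s\langle Z,d_s\rangle=\|Z\|_2^2/2$, and (9) gives

$$\|Z\|_2^2\le4r+o(1). \tag{10}$$

Given $\alpha_s$, the identities $i_{s-1}$ and $i_S$ are independent. By (8), $\mathbb E\langle\bar Z,d'_s\rangle=o(1)$. Thus

$$\|\bar Z\|_2^2=\mathbb E\langle\bar Z,Z\rangle=\mathbb E\sum_s\langle\bar Z,d_s\rangle+o(1),$$

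and (9) gives

$$\|\bar Z\|_2^2\le r+o(1). \tag{11}$$

*Step 4: Spectral conclusion.* The transition operator $\mathcal Wf=\mathbb E[\,\mathbb E[f\mid\alpha]\mid i\,]$ is self-adjoint with spectrum in $[0,1]$, on the $L^2$ space of the marginal law of $i$. Decompose the function $i\mapsto X_i$ into its eigencomponents $X^{(\lambda)}$. Let $\nu$ be the measure on $[0,1)$ that gives mass $(1-\lambda)\|X^{(\lambda)}\|_2^2$ to $\lambda$.

Put $\tilde d=d-\mathbb E[d\mid\alpha]=X_i-\mathbb E[X_i\mid\alpha]$. Then $\mathbb E[\tilde d\mid i]=((I-\mathcal W)X)_i$, and so

$$\int d\nu=\|\tilde d\|_2^2\le1+o(1),\qquad \int(1-\lambda)\,d\nu=\big\|\mathbb E[\tilde d\mid i]\big\|_2^2 .$$

By (6) and (8), it follows that $\ell=\int\lambda\,d\nu+o(1)$. Since $\bar Z=((I-\mathcal W^S)X)_{i_S}$, we also have

$$\|Z\|_2^2=2\int\frac{1-\lambda^S}{1-\lambda}\,d\nu\ \ge\ 2S\int\lambda^S\,d\nu,\qquad \|\bar Z\|_2^2=\int\frac{(1-\lambda^S)^2}{1-\lambda}\,d\nu .$$

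The arithmetic-geometric mean inequality, applied to $1-\lambda$ and the last term below, gives

$$\lambda\ \le\ 1-\frac2r+\frac{2\lambda^S}{r}+\frac{(1-\lambda^S)^2}{r^2(1-\lambda)} .$$

Integrate this against $\nu$, using (10), (11) and $1-2/r\ge0$. We obtain

$$\ell\le1-\frac2r+\frac4S+\frac1r+o(1).$$

Since $S$ is arbitrary, the lemma follows. QED

**From Lemma 2 to the mechanism.** Fix $\theta\in(0,1)$. Because $n\ge h$, a small value of $n/h^{r+1}$ forces $h$ to be large. Lemma 2 therefore supplies $\eta_0=\eta_0(r,\theta)>0$ such that $\ell\le1-1/r+\theta$ whenever $n\le\eta_0h^{r+1}$ and $\Phi(P)\le\eta_0$. Set

$$C=1+1/\eta_0,\qquad J=\lceil(4C/\theta)^2\rceil,\qquad \eta=\min(\eta_0,\theta^{2r}).$$

If $\Phi(P)>\eta_0$, then (6) gives $\ell\le C\Phi(P)$. So for $n\le\eta h^{r+1}$, every $P$ satisfies

$$\ell-C\Phi(P)\le1-1/r+\theta. \tag{12}$$

The left side of (12) is the mean of the scores (1) under the current distribution $P$. For a symmetric matrix $A$, the quantity $\operatorname{tr}(A)_+$ is the maximum of $\operatorname{tr}(\Pi A)$ over orthogonal projections $\Pi$. Hence the mean score under any other distribution $Q$ is at least

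$$\mathbb E_Q|m_i-Y_\alpha|^2-C\Phi(Q).$$

All the vectors $X_i$, $Y_\alpha$ and $m_i$ lie within distance $\Delta/\sigma$ of one another, and $\operatorname{tr}\Pi_\alpha/h\le\operatorname{tr}M_\alpha$. The scores thus have magnitude at most $3C\Delta^2/\sigma^2$.

**The comparison distribution.** Let $Q$ draw $i$ and the $J$ members of $\alpha$ independently and uniformly from $H$. Let $\bar X$ be the mean of the fair rows. By independence,

$$\mathbb E_Q|m_i-Y_\alpha|^2\ \ge\ \frac1h\sum_{i\in H}|m_i-\bar X|^2 .$$

Put $\chi=\|E\|^2/((1+\theta)\sigma^2B)$ and $u=\bar X-Y_\alpha$. The fair rows have covariance matrix at most $\chi I/h$ and satisfy $|X_i-\bar X|^2\le\chi$. Also $\mathbb E_Q|u|^2\le\chi/J$. There are two cases.

- If $\chi\le1$, then $\mathbb E_Q[dd^\top\mid\alpha]\preceq I/h+uu^\top$ and $(|d|^2-1)_+\le2|u|+|u|^2$. Hence $\Phi(Q)\le4/\sqrt J$.
- If $\chi>1$, then $\Phi(Q)\le2\,\mathbb E_Q|d|^2\le4\chi\le\dfrac4\theta\Big(\dfrac{\|E\|^2}{\sigma^2B}-1\Big)$.

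Combine these bounds with (12) and the exponential weights bound for $n^{J+1}$ alternatives. The expectation of $\frac1h\sum_{i\in H}|m_i-\bar X|^2$, averaged over blocks, is at most

$$1-\frac1r+2\theta+\frac{4C\zeta}{\theta}+O\Big(\frac{C\Delta^2}{\sigma^2}\sqrt{\frac{J\log n}{N}}\Big).$$

Now return to the original units. The mean fair rating has mean squared error at most $(1+\zeta)\sigma^2/h$, and our choice of $\eta$ forces $h\ge\theta^{-2}$. Use $|x+y|^2\le(1+\theta)|x|^2+(1+1/\theta)|y|^2$ and $\log n\le(r+1)\log h$. This gives

$$\mathrm{MSE}\le\Big(1-\frac1r+O(\theta)\Big)\sigma^2+O_{r,\theta}\big(\sigma^2\zeta+h\Delta^2T^{-1/4}\big), \tag{13}$$

where the constant in $O(\theta)$ is absolute. Take $\theta$ to be a small multiple of $\min(\varepsilon,1)$ and apply (4). Each block requires $n^J$ eigendecompositions and $n^{J+1}$ score updates. QED

### Proof of the Theorem

The lower bounds are Propositions 1 and 2.

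For the upper bounds, fix $h$, $n$ and $M$, and clip every rating to $[-T^{1/10},T^{1/10}]$. Then $\Delta^2T^{-1/4}\to0$ as $T\to\infty$. Clipping changes a fair rating by a mean square of at most $\mathbb ER_i(t)^4/T^{1/5}$, which tends to zero uniformly.

Before clipping, $EE^\top/B\to\sigma^2I$ in mean, by the law of large numbers. Clipping changes $\|E\|$ by at most the Frobenius norm of the changes to its entries. Hence $\zeta\to0$ for the clipped errors, uniformly over qualities and attacks.

Inequality (5) now gives $V(h,n)\le(1+\sqrt{k/h})^2/h$, which proves (a). Inequality (13) gives $V(h,n)\le1-1/r+\varepsilon$ whenever $n\le\eta(r,\varepsilon)h^{r+1}$, which proves (b).

The final assertion follows from (a) when $1<\gamma<2$. For $\gamma\ge2$ it follows from (b) with $r=\lfloor\gamma\rfloor$, because $\binom{h+r-1}{r}\le h^r$. QED
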